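# Certification of wall tracking on uncertain terrain is undecidable for sampled memoryless controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with bounded turning rate uses one depth ray to follow an unknown planar obstacle of bounded curvature. We prove that no algorithm can decide collision avoidance for this system, even when the controller is a finite table applied to the latest sample of depth and incidence angle. This remains true when a positive noise level is supplied, with the promise that one of two alternatives holds: the agent tracks every admissible obstacle under all noise of that size, or on some obstacle it collides under all such noise. The closed loop has two bounded state variables, and the same question is decidable if walls may cross themselves. Hence every sound, mechanically checkable certification method fails on some robustly safe controller. Our tables are discontinuous, and their sampling period and noise level depend on the instance. If finite memory is allowed, both can be fixed.

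## 1 Problem Setup

We ask whether a general method can certify controllers with limited perception on all terrains of a given class. Skouloudis and Megretski [1] carried out a case study for one controller. Their main device is to treat the curvature of the wall as a bounded input, which turns the tracking of an unknown obstacle into a robust control problem in two variables. We keep their agent, sensor and terrains, and study the tracking phase alone. Units are chosen so that the speed of the agent and the least radius of curvature of the walls equal 1.

**Assumption 1.** An *admissible terrain* is a finite family of closed Jordan domains with $C^{1,1}$ boundaries, such that

1. each boundary has curvature at most $1$ in absolute value;
2. distinct obstacles are at distance at least $8/5$;
3. the open unit ball tangent to an obstacle from outside, at any point, misses that obstacle.

The agent has position $x$, unit velocity $e$ and turning rate $u\in[-5,5]$. Its depth ray has range $4/5$ and points to the left, along $e^\perp$. Let $f(s)$ be the periodic arclength parametrization of the tracked wall, with the obstacle on the left. Let $\theta(s)$ be its tangent angle and $w=\theta'$ its curvature. The sensor returns the depth $d$ and the angle $z$ from the tangent at the impact point to $e$. Differentiating $f(s)=x+de^\perp$ and adding disturbances gives

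$$
\dot s=\frac{1-du}{\cos z}+p_0,\qquad
\dot d=-(1-du)\tan z+p_1,\qquad
\dot z=u-w(s)\dot s+p_2 . \tag{1}
$$

For $p_i=0$ these are the tracking equations of [1]. The desired depth is $d_0=0.06$. While $0<d\le 2d_0$ and $|z|\le1$, Assumption 1 ensures that $f(s)$ is the first point hit by the ray. A collision occurs when $d=0$.

A *sampled memoryless controller* consists of a rational period $h>0$ and a table $K(d,z)$. The table is constant on each cell of a finite rational rectangular grid and has rational values in $[-5,5]$. At each time $kh$ the agent measures $(d,z)$ and applies the corresponding entry until the next sample. It has no access to its position or heading.

A *$\delta$-run* is a solution of this closed loop in which $|p_i|$, both measurement errors, $|d(0)-d_0|$ and $|z(0)|$ are at most $\delta$. We call the controller

- *$\delta$-safe* if every $\delta$-run on every admissible terrain satisfies $|d-d_0|\le d_0/4$ and $|z|\le1/4$ for all time;
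- *$\delta$-fatal* if, for some admissible terrain and some initial impact point, every $\delta$-run ends in a collision.

The least one could ask of a general certification procedure is to tell these two cases apart. We prove that this cannot be done.

## 2 Control Algorithm

Our controllers follow the wall safely unless it shows a prescribed kind of sequence of shapes. The shapes interlock, so that such a sequence can be drawn without self-intersections only if it records a halting computation. The agent never checks the computation. It reads the wall once, from start to end, and keeps the little information it needs in its distance from the wall.

### 2.1 Wall Patterns

A Wang tile is a unit square with coloured sides, which may not be rotated. Fix a finite set of tiles and a distinguished colour $0$. A *framed rectangle* is a tiling of a rectangle with at least two columns, in which adjacent sides have equal colours and exactly the outer sides have colour $0$.

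We use the following standard fact (see [2]). From a Turing machine one can compute a tile set that has a framed rectangle if and only if the machine halts on the empty tape. The bottom row writes the initial configuration, each further row performs one step, and the top row fits only over a halted configuration.

Consider functions $\omega_j:[0,\ell_j]\to\mathbb R$, $0\le j\le n$, extended by zero. A *word* is a sequence $j_0,\dots,j_m$ with $j_0=0$, $j_m=n$ and all other letters in $\{1,\dots,n-1\}$. A curve *$\tau$-follows* the word if there are $s_0<\dots<s_{m+1}$ such that

$$
|s_{k+1}-s_k-\ell_{j_k}|\le\tau,\qquad
\Big|\theta(s_k+\sigma)-\theta(s_k)-\int_0^\sigma\omega_{j_k}\Big|\le\tau \tag{2}
$$

for all $k\le m$ and $0\le\sigma\le s_{k+1}-s_k$. Errors may thus accumulate without bound along the word. On a closed curve, the word may extend over several laps.

**Proposition 1.** From a tile set one can compute $n$, a rational $\tau>0$ and smooth functions $\omega_j:[0,\ell_j]\to[-\frac14,\frac14]$. Here $\ell_j\ge3$, and $\omega_j$ vanishes within distance $1$ of both ends of its interval. Each letter $1,\dots,n-1$ stands for a tile together with a direction, east or west. Call a word a *reading* of a framed rectangle if its inner letters list the tiles row by row, from the bottom, in alternating directions. Then:

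1. Every word that is $\tau$-followed by a regular $C^1$ Jordan curve is a reading of a framed rectangle.
2. For every reading there is a smooth counterclockwise Jordan curve containing an arc whose curvature is the concatenation of $\omega_{j_0},\dots,\omega_{j_m}$. Its curvature is at most $1/4$ in absolute value, and points more than $5$ apart along it are more than $4$ apart in the plane.

The proof is in §A.1.

### 2.2 Controller Modes

Let $\varepsilon>0$ be a small rational number, and set

$$
c_0=\varepsilon^2,\quad c=\varepsilon^3,\quad Z=\varepsilon^{8},\quad \zeta=\varepsilon^{12},\quad h=\varepsilon^{16},\quad \delta=\varepsilon^{30},\quad Y=\frac{d_0-d}{\zeta}.
$$

While $z\approx\zeta$, the variable $Y$ measures distance travelled along the wall. Each letter $j$ is given an interval $[a_j,b_j)$ of values of $Y$, called its *station*, where

$$
a_0=c/2,\qquad b_j=a_j+\ell_j-c_0/2,\qquad a_{j+1}=b_j+1 .
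$$

To *hold $v$* means to apply $u=(v-z)/h$, clipped to $[-3,3]$. The controller uses the first of the following rules that applies to the measured $(Y,z)$. These modes are only regions of the measurement plane, and nothing is stored between samples.

1. *Reset.* If $Y<-2-c_0$, hold $\zeta$.
2. *Return.* If $z\le-\zeta$, hold $-Z$.
3. *Selection.* If $Y<-2$, apply $u=3$ when $z<\zeta/2$, apply $u=-3$ when $z>(n+1)Z$, and apply $u=0$ otherwise.
4. *Transit.* If $Y<-1$ or $z\ge Z/2$, let $jZ$ be the nearest of $Z,2Z,\dots,nZ$ to $z$. Hold $jZ$ if $Y<a_j-c$, and hold $\zeta$ otherwise.
5. *Entry.* If $Y\in[a_j-c,a_j)$ for some $j$, hold $\zeta$.
6. *Test.* Suppose $Y\in[a_j,b_j)$. If $|z-\zeta|\le\varepsilon h$, the test *passes* and
$$
u=\frac{\omega}{1+d_0\omega}+\frac{\zeta-z}{h},\qquad \omega=\omega_j(Y-a_j). \tag{3}
$$
Otherwise the test *fails*, and the controller holds $\zeta/2$.
7. *Exit.* If $z>3\zeta/4$, and either $Y\in[b_j,b_j+2c)$ for some $j<n$ or $Y\ge b_n$, hold $\zeta$.
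8. *Parking.* If $Y\in[b_j,b_j+c)$ for some $j$, hold $-\zeta/2$.
9. *Descent.* In all other cases, hold $-Z$.

To obtain a finite table, round the parameters to within $\delta$, evaluate the rules on a grid of mesh $\delta$ in $[0,2d_0]\times[-1,1]$, and round the results to within $\delta$. This adds $O(\delta)$ to the measurement errors and disturbances. Throughout, the constants in $O(\cdot)$ are computable from the $\omega_j$. They do not depend on $\varepsilon$, the terrain or the elapsed time.

**Proposition 2.** For all $\varepsilon$ below a computable threshold, the following hold.

1. A $\delta$-run on an admissible terrain satisfies $d-d_0=O(\varepsilon^{12})$ and $z=O(\varepsilon^8)$ for as long as the wall it has passed does not $\tau$-follow a word.
2. For each reading there is an admissible terrain, with an initial impact point, on which every $\delta$-run is tested in the stations of that reading, in order, and then collides. This terrain is a single smooth obstacle of curvature at most $1/4$ in absolute value.

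The proof is in §A.2.

## 3 Main Result

**Theorem 1.** Given a Turing machine and a rational $\rho>0$, one can compute a sampled memoryless controller $(h,K)$ and a rational $\delta>0$ with the following properties.

1. If the machine does not halt on the empty tape, every $\delta$-run on every admissible terrain satisfies $|d-d_0|\le\rho$ and $|z|\le\rho$ for all time.
2. If it halts, the controller is $\delta$-fatal. The collision occurs on a single smooth obstacle whose curvature is at most a quarter of the admissible bound.

In particular, no algorithm that receives $(h,K,\delta)$ distinguishes $\delta$-safe controllers from $\delta$-fatal ones.

*Proof.* Apply Proposition 1 to the tile set of the machine. Choose $\varepsilon$ so small that Proposition 2 holds and its bounds are below $\rho$. If the machine does not halt, there is no framed rectangle. By Proposition 1(1), no wall $\tau$-follows a word, so Proposition 2(1) applies for all time. If the machine halts, there is a reading, and Proposition 2(2) applies. For the last assertion take $\rho=d_0/4$. ∎

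**Corollary 1.**

1. Take any sound method for proving collision avoidance whose certificates are finite and can be checked by an algorithm. There is a sampled memoryless controller that is $\delta$-safe for some $\delta>0$, but for which the method cannot prove collision avoidance on all admissible terrains, even at zero noise.
2. Among $\delta$-fatal controllers, the earliest possible collision time is not bounded by any computable function of $(h,K,\delta)$.

*Proof.* If (1) were false, we could decide halting by running the machine while enumerating certificates for its controller. For (2), a collision by time $t$ yields a framed rectangle with at most $t$ tiles. This follows from Propositions 1(1) and 2(1), since $\ell_j\ge3$ and $\dot s<1.2$. A computable bound on $t$ would therefore reduce halting to a finite search. ∎

The first part covers Lyapunov functions, barrier functions and integral quadratic constraints whenever they come with checkable proofs. It also covers proofs in any sound, effectively axiomatized theory. The second part shows that no computable simulation horizon is enough to expose every fatal controller.

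The noise level need not shrink if the table may also read and update a finite memory.

**Corollary 2.** There are fixed $h,\delta>0$ for which no algorithm distinguishes $\delta$-safe from $\delta$-fatal finite-memory controllers of period $h$.

*Proof.* Fix the tile set of a universal machine, in which the bottom row may write any input string followed by an end marker and blanks. Fix $\varepsilon$ for this tile set. An input string determines the first letters $j_0,\dots,j_m$ of the readings that start eastwards with that input.

Let the controller count its arrivals at stations, stopping once the count exceeds $m$. An arrival after the initial one is the first use of rule 6 after a use of rule 2. At arrival $k\le m$, let it fail all tests unless the station is $j_k$. By §A.2, a run that departs from this prefix is parked forever, and all other runs are unchanged. The controller is thus $\delta$-fatal if the machine halts on the input, and $\delta$-safe otherwise. ∎

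The obstruction comes from the requirement that the wall be a simple curve. If we drop that requirement, a known argument applies, which we recall in §A.3.

**Proposition 3.** If $w$ in (1) ranges over all measurable functions with $|w|\le1$, there is an algorithm that distinguishes $\delta$-safe from $\delta$-fatal sampled memoryless controllers.

Particular sensor-based controllers have been given correctness proofs in [1, 3, 4], among other works. Undecidability is familiar in control [5], but on bounded state spaces a noise margin usually removes it [6, 7, 8], and converse theorems then supply barrier certificates [9]. Theorem 1 shows that this principle fails when the disturbance is the shape of an obstacle.

Undecidability for automata that roam over a two-dimensional tape goes back to Blum and Hewitt [10]. The closest earlier results concern self-avoiding paths on an exact lattice: domino snakes [11], regular picture languages [12] and ribbons [13]. From these we take the idea that self-avoidance can enforce a tiling. The encoding of colours by shapes is due to Golomb [14]. Two ingredients are, to our knowledge, new. One is a lock that makes self-avoidance enforce the tiling although errors in length and heading accumulate. The other is the realization of the reader by memoryless feedback in (1).

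Our construction uses both sampling and the discontinuity of the table. We do not settle the question for continuous feedback laws or for static feedback in continuous time.

## References

1. N. Skouloudis, A. Megretski. Mathematical certification of motion planning on uncertain terrain with limited perception: a case study. arXiv:2208.13961, 2022.
2. P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, Dekker, 1997.
3. A. S. Matveev, M. C. Hoy, A. V. Savkin. The problem of boundary following by a unicycle-like robot with rigidly mounted sensors. *Robotics and Autonomous Systems* 61, 2013.
4. M. Sawant, I. Polushin, A. Tayebi. Hybrid feedback control design for non-convex obstacle avoidance. arXiv:2304.10598.
5. V. D. Blondel, J. N. Tsitsiklis. A survey of computational complexity results in systems and control. *Automatica* 36, 2000.
6. A. Puri, V. Borkar, P. Varaiya. ε-approximation of differential inclusions. *Hybrid Systems III*, 1996.
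7. M. Fränzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. *CSL*, 1999.
8. E. Asarin, A. Bouajjani. Perturbed Turing machines and hybrid systems. *LICS*, 2001.
9. S. Ratschan. Converse theorems for safety and barrier certificates. *IEEE Transactions on Automatic Control* 63, 2018.
10. M. Blum, C. Hewitt. Automata on a 2-dimensional tape. *Symposium on Switching and Automata Theory*, 1967.
11. Y. Etzion-Petruschka, D. Harel, D. Myers. On the solvability of domino snake problems. *Theoretical Computer Science* 131, 1994.
12. D. Robilliard, D. Simplot. Undecidability of existential properties in picture languages. *Theoretical Computer Science* 233, 2000.
13. L. Adleman, J. Kari, L. Kari, D. Reishus, P. Sosík. The undecidability of the infinite ribbon problem: implications for computing by self-assembly. *SIAM Journal on Computing* 38, 2009.
14. S. W. Golomb. Tiling with sets of polyominoes. *Journal of Combinatorial Theory* 9, 1970.

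## A Derivations

### A.1 Interlocking

We prove Proposition 1. Each letter is first drawn in a unit square, called its *cell*, and the picture is enlarged at the end.

**Tiles.** Discard the tiles whose east and west colours are both $0$. Tag each nonzero east or west colour with the set of horizontal sides of its tile that have colour $0$. Likewise, tag each nonzero north or south colour with the set of vertical sides that have colour $0$. Neighbours in a framed rectangle have equal tags, so the framed rectangles do not change.

**Letters and labels.** An inner letter is a tile together with a direction $D$, east or west. Its *front* is the side facing $D$, and its *rear* is the opposite side. Below, $\gamma$ denotes the colour of the side in question.

- If the rear has nonzero colour, it is the *entry side*, with label $(D,\gamma)$. Otherwise the entry side is the south side. Its label is $(\uparrow,D,\gamma)$ if $\gamma\ne0$, and *start* if $\gamma=0$.
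- If the front has nonzero colour, it is the *exit side*, with label $(D,\gamma)$. Otherwise the exit side is the north side. Its label is $(\uparrow,-D,\gamma)$ if $\gamma\neq0$, and *end* if $\gamma=0$.
- Any other north or south side with $\gamma\neq0$ has label $\gamma$.

The letters $0$ and $n$ are entered from the south and left to the north. The only labelled side of $0$ is its exit, labelled *start*. The only labelled side of $n$ is its entry, labelled *end*. Labelled entry and south sides carry *plugs*. Labelled exit and north sides carry *sockets*.

**Plugs and sockets.** We describe a plug facing a socket, in a frame attached to their common side. Choose disjoint small square windows inside the socket's cell. They lie along the middle third of the side, avoid its midpoint, and are within $1/20$ of the side. There is one window for each label. There are also two *lock* windows, whose centres are at least $1/10$ apart. Let $\eta>0$ be much smaller than the windows.

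- In a lock window, the socket has the outline of a small square, opened at a corner facing the plug. The plug has a plus sign with the same centre, whose four tips stop at distance $\eta$ from the midpoints of the sides of the square. A stem runs diagonally from the centre through the opening.
- A socket with label $\lambda$ has a bar parallel to the side in the window of every label except $\lambda$. A plug with label $\lambda$ has a perpendicular segment in window $\lambda$ only, placed so that it would cross such a bar in the middle.

Join the figures of each side, by stalks attached at their ends or corners, to a rail at depth $1/10$ inside their own cell. Join the rails to the centre of the cell, and continue to the midpoints of the entry and exit sides. This gives a plane tree with a trunk running from entry to exit. Shift the roots of the branches slightly, so that no two meet the trunk at the same point.

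Now follow the trunk, making a detour at distance $\eta^2$ around each branch, and smooth the corners on a still smaller scale. The result is a smooth simple arc $P_j$, straight near both ends. When a plug faces a socket with the same label, the two arcs are disjoint, apart from a common endpoint if that side is an exit.

Two straight stretches *cross firmly* if they meet at an angle within $1/10$ of a right angle, and each extends at least $\eta/2$ on both sides of the meeting point.

**Lemma 1.** There is an absolute constant $C$ such that the following holds for all sufficiently small $\eta$. Displace the cell of a plug from its position facing a socket, by a rigid motion that moves its points by at most $4C\eta$. If the two arcs do not cross firmly, then the labels agree and the points move by at most $C\eta$.

*Proof.* For small $\eta$ the displacement is negligible compared with the windows. Different labels therefore give a firm crossing in the window of the plug's label.

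The angle of rotation is $O(\eta)$, so it changes the reach of each arm of a plus sign by only $O(\eta^2)$. Suppose the centre of a plus sign moves by more than $2\eta$ in one of the four axis directions. Then a tip passes through the corresponding side of the square by at least $\eta-O(\eta^2)$, which is a firm crossing. Hence both centres move by at most $2\sqrt2\,\eta$. They are at least $1/10$ apart, so the angle of rotation is at most $60\eta$. It follows that $C=200$ works. ∎

Fix such an $\eta$. It can be computed from the size of the windows.

**Proof of (2).** Place the cells of a reading in their rectangle, with letter $0$ below the first cell and letter $n$ above the last. Every plug faces a socket with the same label, so the arcs join into one smooth simple arc. Close it by a wide counterclockwise loop around the cells.

Only finitely many arrangements of neighbouring cells occur. There is therefore a computable enlargement factor $\Lambda$, independent of the reading, after which the curvature and separation bounds hold. We also require the straight ends of each arc to have length at least $2$. Define $\ell_j$ and $\omega_j$ as the length and curvature of $\Lambda P_j$.

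**Proof of (1).** Suppose a Jordan curve $\tau$-follows a word, and shrink it by the factor $\Lambda$. Place the $k$th cell rigidly, so that its arc starts at the point with parameter $s_k$ and with the same tangent. Integrating (2) shows that, for a computable $\tau>0$:

- the $k$th part of the curve is within $\eta^2$ of the placed arc, in position and in tangent angle;
- consecutive cells are within $\eta^2$ of the relative position in which exit meets entry.

The placed arcs cannot cross firmly. A firm crossing would persist on the curve, and would give a point with two non-parallel tangents. This is impossible on a regular $C^1$ Jordan curve, however many laps are made.

By Lemma 1, consecutive exit and entry labels agree. The inner letters thus split into rows of alternating direction. Each row begins with rear colour $0$, ends with front colour $0$, and has matching nonzero colours in between. The tags show that exactly the first row has south colours $0$, and exactly the last row has north colours $0$.

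It remains to compare two consecutive rows. Number the cells of the lower row backwards from its end as $A_1,A_2,\dots$, and those of the upper row forwards as $B_1,B_2,\dots$. We claim that $B_i$ is within $C\eta$ of the position directly north of $A_i$, and that their facing colours agree. For $i=1$ this holds because the two cells are consecutive in the word.

Suppose it holds for $i$. By the tags, $A_i$ is the first cell of its row if and only if $B_i$ is the last cell of its row. In that case we are done. Otherwise $A_{i+1}$ and $B_{i+1}$ both exist, and they carry a north socket and a south plug respectively.

The displacement caused by a rigid motion is an affine function of position. A bound $C\eta$ on one unit square therefore gives the bound $3C\eta$ on an adjacent square. Passing to the next cell in each row adds $O(\eta^2)$. So $B_{i+1}$ is within $4C\eta$ of the position north of $A_{i+1}$, and Lemma 1 proves the claim for $i+1$.

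All rows therefore have the same length and match vertically. They form a framed rectangle. ∎

### A.2 Tracking

We prove Proposition 2. All durations are measured in arclength along the wall.

**Basic estimates.** We shall always have $0<d\le0.061$, $|z|\le0.01$ and $|u|\le3$. Equation (1) then gives

$$
0.81\le\dot s\le1.19,\qquad \frac{dY}{ds}=\frac{\sin z}{\zeta}+O(\varepsilon^{18}). \tag{4}
$$

We use three consequences.

(a) While the controller holds $v$, a saturated step moves $z$ towards $v$ by between $1.8h$ and $4.2h$. An unsaturated step leaves $|z-v|\le1.25h$, and leaves $|z-v|=O(\delta)$ if the wall is straight. Thus $z$ enters the interval $|z-v|\le1.25h$ and stays there.

(b) Passing in this way between levels of size $O(Z)$ takes length $O(Z)$, and changes $Y$ by $O(Z^2/\zeta)=O(\varepsilon^4)$. For levels of size $O(\zeta)$, both quantities are $O(\zeta)$.

(c) The measurement errors are $O(\varepsilon^{18})$ in $Y$ and $O(\varepsilon^{30})$ in $z$. One step changes $Y$ by at least $h/5$ when $|z|\ge\zeta/3$, and a saturated step changes $z$ by at least $1.8h$. Once a threshold has been passed in either of these ways, noise cannot reverse the decision at the next sample.

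**One cycle.** An *arrival* at station $j$ is the first sample of a visit at which rule 6 applies. The run starts under rule 5. It arrives at station $0$ after length $O(\varepsilon^3)$, with $|z-\zeta|\le1.25h$. We now follow an arbitrary run from an arrival with this property.

*Testing.* A passed test has $|u|\le0.26$ and $\dot s\le1.02$. Hence $|z-\zeta|\le1.3h$ throughout that step.

At the first failed test, $u=-3$, so the next sample has $z\le\zeta+1.3h-1.8h$. The state is now below the passing interval, and it continues down to $\zeta/2$. No later test of this visit can pass. If the failure occurs at $Y\le b_j-c$, then by (b) the state reaches $b_j$ with $|z-\zeta/2|\le1.25h$.

*Parking.* Consider the first sample with measured $Y\ge b_j$. If the measured $z$ is at most $3\zeta/4$, rule 8 applies. From then on the controller holds $-\zeta/2$ to the right of $b_j$ and $\zeta/2$ to the left. By (a), $z$ remains in $(-0.6\zeta,\,3\zeta/4-h)$ at all later samples. By (b), $Y-b_j=O(\zeta)$ forever. We call such a run *parked*.

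Otherwise rule 7 applies and restores $z\approx\zeta$, and we say that the run *clears* the station. This requires every test with $Y\le b_j-c$ to have passed.

*Return.* Suppose station $j<n$ is cleared. After length $O(c)$ the state reaches $b_j+2c$, and rule 9 applies. By (b), $z$ falls below $-\zeta$ while $Y$ is still $b_j+2c+O(\zeta)$, so rule 8 is avoided. Rule 2 then carries the state to $Y=-2-c_0$ in length $O(\zeta/Z)=O(\varepsilon^4)$.

Rule 1 now raises $z$ from $-Z$ to $\zeta$. During this rise $Y$ first decreases by an amount of exact order $\varepsilon^4$, and then increases by $O(\zeta)$. The state therefore enters the selection region after a further length $O(\varepsilon^4)$, with $|z-\zeta|\le1.25h$.

*Selection and transit.* Rule 3 keeps $\zeta/2-2h\le z\le(n+1)Z+2h$. So the state reaches $Y=-2$ within length $3c_0$.

Rule 4 chooses an index $j'\in\{1,\dots,n\}$, and by (a) and (c) this choice persists. The state reaches $a_{j'}-c$ in length $O(\varepsilon^4)$. The $a_j$ increase with $j$, so rules 4 and 5 both prescribe holding $\zeta$ throughout the descent that follows. By (b), this descent ends before $Y=a_{j'}$. The run then arrives at station $j'$ with $|z-\zeta|\le1.25h$.

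In summary, after an arrival the run is either parked or clears the station. After clearing a station $j<n$, it arrives at another within length $O(\varepsilon^2)$. Until station $n$ is cleared, we have $Y=O(1)$ and $z=O(Z)$.

**Proof of (1).** It remains to show that, if station $n$ is cleared, the wall $\tau$-follows the word formed by the stations visited. Let $s_k$ be the points of arrival, and let $s_{m+1}$ be the point at which station $n$ is cleared. While tests pass in station $j=j_k$, we have $z=\zeta+O(h)$. Hence (4) gives

$$
Y-a_j=s-s_k+O(\varepsilon^4). \tag{5}
$$

In particular, $s_{k+1}-s_k=\ell_j+O(\varepsilon^2)$.

For one passed test, write the input (3) as $u=u_0+r$. Here $u_0=\omega(1-d_0u_0)$ and $|r|\le\varepsilon$. The increments over this step satisfy

$$
\Delta s=h\big(1-d_0u_0-d_0r+O(\zeta)\big),\qquad
\Delta\theta=hu-\Delta z+O(\delta h). \tag{6}
$$

Thus $\Delta\theta=\omega\,\Delta s-\Delta z+O(\varepsilon h)$. Sum this over the $O(1/h)$ steps. The terms $\Delta z$ telescope to $O(h)$. By (5) and the Lipschitz continuity of $\omega_j$,

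$$
\theta(s_k+\sigma)-\theta(s_k)=\int_0^\sigma\omega_j+O(\varepsilon).
$$

This estimate extends over the remaining length $O(\varepsilon^2)$, because $|w|\le1$. For small $\varepsilon$ we obtain (2).

**Proof of (2).** Take the curve of Proposition 1(2), and start at the beginning of its marked arc. At the start of each later piece, with letter $j$, make a shallow smooth dent of length $O(\varepsilon^5)$, as follows. The tangent angle decreases by $jZ$ over length $\varepsilon^7$, and then stays constant for length $\varepsilon^5$. The curve then returns smoothly to the original straight line. This can be done with curvature $O(\varepsilon)$ and displacement $O(\varepsilon^{13})$.

The dented curve is admissible. Its curvature is still at most $1/4$ in absolute value. Points more than $6$ apart along it are more than $2$ apart in the plane. An arc of length $\sigma\le6$ has chord at least $0.7\sigma$ and normal displacement at most $\sigma^2/8$, so its endpoint lies outside both unit balls tangent at its starting point.

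Let $\sigma$ denote arclength from the start of the current piece, with letter $j$. We show by induction that every $\delta$-run arrives at station $j$ at $\sigma=O(\varepsilon^3)$, with $z-\zeta=O(\delta)$. For $j=0$ this follows from (a).

While tests pass, (5) shows that the wall has curvature $\omega+O(\varepsilon^3)$, with $\omega$ as in (3). By (6), the angle $z_+$ at the next sample satisfies

$$
z_+-\zeta=h\,\omega d_0r+O(\varepsilon^3h).
$$

This is smaller than $\varepsilon h/2$ in absolute value. So every test passes, and the station is cleared.

If $j<n$, the run enters the selection region at $\sigma=\ell_j-c_0/2+O(\varepsilon^3)$. The wall is straight there, so $z$ remains $\zeta+O(h)$. When the next dent begins, the state is therefore within $O(\varepsilon^3)$ of the middle of the region, which has width $\varepsilon^2$.

Let $j'$ be the next letter. Since $u=0$, the first part of the dent raises $z$ to $j'Z+O(\zeta)$, while $Y$ changes by $O(\varepsilon^3)$. The state then leaves the region within length $O(\varepsilon^6)$, while the tangent angle is still constant. Hence rule 4 chooses $j'$.

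The transit has length of exact order $\varepsilon^4$, so it outlasts the dent. The entry to station $j'$ thus takes place along a straight wall. The arrival occurs within length $O(\varepsilon^3)$ of the start of the dent, with $z-\zeta=O(\delta)$. These bounds do not depend on the errors at the previous arrival, which completes the induction.

Once station $n$ is cleared, rule 7 holds $z$ near $\zeta$ from then on. So $\dot d\le-\zeta/2$, and $d$ reaches $0$ in finite time. ∎

### A.3 Walls That May Cross

We prove Proposition 3 by the finite abstraction argument of [6, 7]. Since $s$ increases, $w$ may now be regarded as an arbitrary function of time. For fixed $u$ and zero disturbances, $(d,z)$ obeys a planar Lipschitz differential inclusion. Its reachable sets can be enclosed to any accuracy $\mu$.

Cover the box $|d-d_0|\le d_0/2$, $|z|\le1/2$ by cells of diameter $\mu$. Draw an arrow from $Q$ to $Q'$ if, for some value of $K$ on $Q$, the enclosure of the states reached from $Q$ at time $h$ meets $Q'$. Call $Q$ *bad* if one of its enclosures over $[0,h]$ reaches the boundary of the box.

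If no bad cell can be reached from a cell containing $(d_0,0)$, then no noise-free run collides. So the controller is not $\delta$-fatal.

Otherwise there is a chain of exact solutions, with jumps of size $O(\mu)$ at the sampling times, that comes within $O(\mu)$ of the boundary. Spread each jump linearly over one period. This requires measurement errors $O(\mu)$ and disturbances $O(\mu+\mu/h)$, with computable constants. For $\mu$ small enough, the result is a $\delta$-run that leaves the box $|d-d_0|\le d_0/4$, $|z|\le1/4$. So the controller is not $\delta$-safe. ∎
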